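# Banzhaf Values from Mostly Corrupted Evaluations and a Few Trusted Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression estimates the Banzhaf values of $n$ features with an error governed by how far the set function is from additive, but one wrong evaluation can ruin the estimate. We ask what survives when an adversary replaces a fixed fraction $\eta$ of the evaluations by arbitrary numbers, and the estimator may also request a few trusted evaluations. Suppose we are given $\eta$ and a bound $\sigma$ on the root mean square of the non-additive part. For every $\eta<1$, we obtain $\ell_2$ error $O_\eta(\sigma)$ with probability $0.9$, in polynomial time, from $O_\eta(n)$ untrusted evaluations. We use no trusted evaluations if $\eta<1/4$, a constant number if $\eta<1/2$, and $O_\eta(\log n)$ otherwise. Away from the two thresholds, these counts are optimal up to factors depending on $\eta$, even for adaptive estimators. The main tool is a noise-tolerant list decoder for real affine functions on the Boolean cube. At any constant level of agreement, it recovers all but a constant number of coefficients from linearly many chosen queries.

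## 1 Introduction

Game-theoretic scores explain a model by evaluating it on subsets of its features or training data. For a set function $v:2^{[n]}\to\mathbb R$, the Banzhaf value of player $i$ is

$$\phi_i=\frac1{2^{n-1}}\sum_{S\subseteq[n]\setminus\{i\}}\big[v(S\cup\{i\})-v(S)\big].$$

Kernel Banzhaf (Liu et al., 2024) estimates all $n$ values by least squares on sampled subsets. Unlike the error of Maximum Sample Reuse (Wang and Jia, 2023), its error depends only on the residual of a linear fit. Later work gives richer surrogates and sharper sampling bounds (Witter et al., 2025; Li et al., 2026).

These approximation guarantees assume correct evaluations. Correct evaluations can be expensive, and cheap substitutes such as approximate retraining or reports from another party can fail systematically. Liu et al. test Kernel Banzhaf under random and targeted noise, but they prove no guarantee against an adversary. Even for additive $v$, an estimator that uses only trusted evaluations needs $n$ of them. How many can be replaced by evaluations that are often wrong?

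**Our Contributions.** We show that nearly all of them can. Even if 99% of the answers from the cheap source are adversarial, $O(n)$ of these answers and $O(\log n)$ trusted ones give error proportional to a supplied bound $\sigma$ on the residual. For fixed $\eta$ and large $n$, there are three regimes.

| Corrupted fraction | Trusted evaluations used | Trusted evaluations necessary | Squared $\ell_2$ error |
|---|---|---|---|
| $\eta<\frac14$ | $0$ | $0$ | $\big(\epsilon+O\big(\frac{\eta\log(e/\eta)}{1-4\eta}\big)\big)\sigma^2$ |
| $\frac14<\eta<\frac12$ | $O_\eta(1)$ | $\ge 1$ | $O\big(\sigma^2/(1-2\eta)^2\big)$ |
| $\frac12<\eta<1$ | $O_\eta(\log n)$ | $\ge\log_2n-1$ | $O\big(\sigma^2/(1-\eta)^3\big)$ |

The first row uses $O_\eta(n/\epsilon)$ untrusted evaluations, and the others use $O_\eta(n)$.

The last row requires a new form of list decoding. Two affine functions on the cube can agree on half of all subsets while their coefficients are arbitrarily far apart. So beyond $\eta=1/2$, no short list need contain an accurate estimate. We prove that this ambiguity is confined to a constant number of coordinates, and that the remaining coordinates can be list decoded efficiently.

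In summary:

1. We give a polynomial-time list decoder, up to sparse vectors, for affine functions that approximately match any constant fraction of $O(n)$ chosen queries (Theorem 3.1).
2. We use it to estimate Banzhaf values at every corruption level below one (Theorem 3.2).
3. We prove that both thresholds are sharp, and we give lower bounds on the error (Theorem 4.1).

## 2 Background

Identify $S$ with the vector $x\in\{\pm1\}^n$ that equals $1$ exactly on $S$. Write

$$v(x)=c+\langle\beta,x\rangle+r(x),$$

where $r$ is orthogonal to all affine functions under the uniform distribution. Then $\beta_i=\mathbb E[v(x)x_i]=\phi_i/2$, so it suffices to estimate $\beta$.

We assume that the estimator is given $\sigma>0$ with $\mathbb E r^2\le\sigma^2$. The parameter $\gamma$ of Liu et al. satisfies $\gamma\|\phi\|^2=4(c^2+\mathbb Er^2)$, so any $\sigma^2\ge\gamma\|\phi\|^2/4$ is valid.

**Corruption Model.** An estimator makes a predetermined number $m$ of *untrusted* queries and at most $h$ *trusted* queries. Trusted queries return $v(x)$. Untrusted queries are answered by an adversary who knows $v$ and may give up to $\eta m$ arbitrary wrong answers. The estimator knows $\eta$. This is a query version of the semi-verified model of Charikar et al. (2017).

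Our estimator shows the adversary all untrusted queries at once and draws its trusted queries afterwards.

**Notation.** Unmarked norms are Euclidean or spectral, and $C$ denotes absolute constants. We assume that $n$ exceeds a constant depending on $\eta$. A vector is *$(s,\Delta)$-small* if it is the sum of a vector with at most $s$ nonzero entries and a vector of norm at most $\Delta$.

Let $\operatorname{clip}$ truncate each entry to $[-1,1]$, and set

$$d_\lambda(u)=\|\operatorname{clip}(u/\lambda)\|,\qquad d=d_1.$$

The function $d_\lambda$ obeys the triangle inequality, and $d_{2\lambda}\le d_\lambda\le2d_{2\lambda}$. If $d_\lambda(u)\le B$, then $u$ is $(B^2,B\lambda)$-small. For $B<1$, this means $\|u\|\le B\lambda$.

## 3 List Banzhaf

### 3.1 List Decoding Formulation

Assign each player independently to one of $k$ buckets, with a random sign. This defines a CountSketch matrix $A\in\{0,\pm1\}^{k\times n}$ (Charikar et al., 2002). For every $z\in\{\pm1\}^k$, the vector $A^\top z$ is a uniformly random subset, and

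$$v(A^\top z)=c+\langle A\beta,z\rangle+r(A^\top z).$$

Varying $z$ therefore gives a regression problem in $k$ unknowns, whose target is the sketch $A\beta$.

Our design consists of $N$ independent *blocks*. Block $t$ queries $A_t^\top z$ for each $z$ in a fixed multiset $\mathcal Z\subseteq\{\pm1\}^k$. Neither $k$ nor $\mathcal Z$ depends on $n$.

**Theorem 3.1 (List Decoding).** *For each $\alpha\in(0,1]$ and each applicable case below, there are a design of this form and a decoder with the following property, with probability $1-e^{-n}$ over the design. For every vector of answers and every $\tau>0$, the decoder returns a list $\mathcal L$. Whenever $c+\langle\beta,x\rangle$ is within $\tau$ of at least $\alpha m$ answers, some $w\in\mathcal L$ satisfies the stated bound.*

*(a) With $m\le(2/\alpha)^Cn$ and $|\mathcal L|=O(\alpha^{-3})$, the vector $\beta-w$ is $(C\alpha^{-4},\,C\tau/\alpha)$-small.*

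*(b) If $\alpha>1/2$, then with $m=O_\alpha(n)$ and $|\mathcal L|=O_\alpha(1)$, we have $\|\beta-w\|\le C\tau/\sqrt{\alpha-1/2}$.*

The proof is in Appendices A and B.

**Other Decoding Formulations.** Theorem 3.1 is in the spirit of Goldreich and Levin (1989). The closest work is that of Amireddy et al. (2024). They locally correct affine functions on the cube from a fixed table with nearly $1/4$ errors, and locally list correct them with nearly $1/2$ errors. Both radii, and the restriction to a small cube by random bucketing, appear in their work. Their results concern exact agreement. We need an $\ell_2$ error that does not grow with $n$ under approximate agreement, and we also go beyond radius $1/2$.

### 3.2 The List Banzhaf Algorithm

**Algorithm 1: List Banzhaf**

**Input:** $n$, $\eta$, $\sigma$, and also $\epsilon$ if $\eta<1/4$.

1. **Query.** Draw $A_1,\dots,A_N$ and request untrusted values at all $A_t^\top z$.
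2. **Decode each block.** By exhaustive search in dimension $k$, compute a short list $\mathcal L_t$ of candidates for $A_t\beta$.
3. **Combine the blocks.** Start with $\mathcal L=\{0\}$ and a large scale $\lambda$. Repeatedly halve $\lambda$ and do the following.
   - For each $w\in\mathcal L$, compute the leading principal components of the vectors $A_t^\top\operatorname{clip}((a-A_tw)/\lambda)$, where $a\in\mathcal L_t$.
   - Use these components to turn each pair $(t,a)$ into a refinement of $w$.
   - Keep a separated set of refinements that many blocks support.
4. **Select and correct.** If $\eta<1/4$, select a candidate using the untrusted answers, and take one clipped regression step if $\eta$ is small. Otherwise select using trusted answers. If $\eta\ge1/2$, first repair each candidate by sparse recovery.

**Return** twice the resulting vector.

The appendices specify all thresholds. The two-level structure follows the list decoding of concatenated codes (Guruswami and Indyk, 2001). Principal components computed from queries also drive the Gaussian learning algorithms of Diakonikolas et al. (2024).

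**Time Complexity.** Let $Y$ be the largest absolute answer. Step 2 solves $O_\eta(1)$ linear programs of size $O_\eta(1)$ per block, and we take solutions of norm $O_\eta(Y+\sigma)$. Step 3 then has $O_\eta(\log(2+Y/\sigma))$ rounds. Each uses $O_\eta(1)$ eigendecompositions and $O_\eta(m^2n)$ other arithmetic operations. Step 4 uses sorting and convex programming. The exponent of the running time does not depend on $\eta$.

### 3.3 Approximation Guarantees

**Theorem 3.2.** *For every $v$ with $\mathbb Er^2\le\sigma^2$ and every adversary, Algorithm 1 achieves the following.*

*(i) Let $\eta<1/4$ and $\epsilon\in(0,1]$. With $m=O_\eta(n/\epsilon)$ and $h=0$, with probability $0.9$,*

$$\|\tilde\phi-\phi\|^2\le\Big(\epsilon+C\,\frac{\eta\log(e/\eta)}{1-4\eta}\Big)\sigma^2.$$

*(ii) Let $\eta<1/2$. With $m=O_\eta(n)$ and $h=O_\eta(1)$, with probability $0.9$,*

$$\|\tilde\phi-\phi\|^2\le C\sigma^2/(1-2\eta)^2.$$

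*(iii) Let $\eta<1$ and $\alpha=1-\eta$. With $m\le(2/\alpha)^Cn$ and $h=O(\alpha^{-5}\log n)$, with probability $1-\alpha/10$,*

$$\|\tilde\phi-\phi\|^2\le C\sigma^2/\alpha^3.$$

The proof is in Appendix C. The first term of (i) is the Kernel Banzhaf rate, and the second is the cost of corruption.

**Comparison of Theoretical Guarantees.** Least absolute deviations tolerates a constant fraction of errors (Candès and Tao, 2005), with threshold about $0.239$ for Gaussian queries (Dwork et al., 2007). Dwork and Yekhanin (2008) tolerate nearly one half using queries with integer weights, which a set function does not accept.

List-decodable regression handles a corrupted majority in time $n^{\mathrm{poly}(1/\alpha)}$ (Karmalkar et al., 2019; Raghavendra and Yau, 2020). It requires anti-concentration that the cube lacks. On the cube, Karmalkar et al. therefore assume that all coefficients have equal magnitude. For independent Gaussian samples, statistical query algorithms need an exponent that grows with $1/\alpha$ (Diakonikolas et al., 2021). Das et al. (2023) avoid this growth when whole batches of samples are clean.

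Theorem 3.2 allows arbitrary coefficients and corruption inside every block. Its sample size is linear in $n$. These gains rely on choosing the queries, which feature attribution permits.

## 4 Lower Bounds

Except in part (d), the following bounds apply to all randomized adaptive estimators, with no restriction on running time.

**Theorem 4.1.** *Let $m$ exceed a constant depending on $\eta$. In each case there are a set function with $\mathbb Er^2\le\sigma^2$ and an adversary with the stated effect.*

*(a) If $\eta>1/4$ and $h=0$, the error exceeds any prescribed bound with probability at least $1/4$.*

*(b) Let $\eta>1/2$. If $h\le\log_2n-1$, the error exceeds any prescribed bound with probability at least $1/4$. If $h\le n/10$, the squared error is $\Omega(\sigma^2)$ with probability at least $1/4$.*

*(c) Let $p=\min\{\eta,1/(h+1)\}>0$, and let $n$ be large in terms of $p$. The squared error is $\Omega(\sigma^2p\log(e/p))$ with probability at least $1/4$.*

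*(d) Let $\alpha=1-\eta\in(0,1/10]$ and $h\le n/(20\ln(n+1))$. If the untrusted queries are chosen before any answer is seen, the squared error is $\Omega(\sigma^2/\alpha^3)$ with probability at least $\alpha$.*

The proof is in Appendix D. Part (c) matches the corruption term in Theorem 3.2(i) when $\eta$ is bounded away from $1/4$. Part (d) matches Theorem 3.2(iii) among estimators with non-adaptive untrusted queries and the same success probability.

## 5 Conclusion

An evaluation source that is right a constant fraction of the time can replace all but logarithmically many trusted evaluations, if error of order $\sigma$ is acceptable. The number of trusted evaluations required changes at corruption levels $1/4$ and $1/2$.

The results are theoretical. Our constants are far too large for direct use, and we assume that $\sigma$ is supplied. We do not determine the optimal counts exactly at the two thresholds. Natural next steps are a running time polynomial in $1/(1-\eta)$ and an analogue for Shapley values.

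## A Decoding One Block

Fix answers $(y_z)_{z\in\mathcal Z}$. Call $a\in\mathbb R^k$ *$\alpha$-consistent* if, for some $c$, we have $|y_z-c-\langle a,z\rangle|\le\tau$ on at least an $\alpha$ fraction of $\mathcal Z$. We need lists whose sizes and radii do not depend on $k$.

We use the characteristic function method of Esseen (1966). Let $\omega$ have density $(1-|\omega|)_+$. Then $K(u)=\mathbb Ee^{\mathrm i\omega u}=2(1-\cos u)/u^2$ is nonnegative, and it is at least $0.7$ on $[-2,2]$.

Set $b_0=400/\alpha^2$ and $\mu(u)=\mathbb E_{z\in\mathcal Z}\,e^{\mathrm i\langle u,z\rangle}$. We require

$$\Big|\mu(u)-\prod_{l=1}^k\cos u_l\Big|\le\frac1{b_0}\quad\text{for all }u\in\mathbb R^k.\tag{1}$$

The full cube satisfies (1). So does some multiset of size $O(b_0^2k\log(b_0k))$. Indeed, both functions are $2\pi$-periodic and 1-Lipschitz in $\ell_1$, so Hoeffding's inequality and a union bound over a grid of $(Cb_0k)^k$ points apply. Such a multiset can be found by exhaustive search.

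**Lemma A.1.** *Under (1), one can compute at most $4/\alpha^2$ vectors such that every $\alpha$-consistent vector is within $d_{\alpha\tau}$-distance $2b_0$ of one of them.*

*Proof.* Rescale so that $\tau=1$. Call $u$ *far* if $d_\alpha(u)>b_0$. A far vector satisfies one of two conditions.

- The entries with $|u_l|\le1$ have squared norm at least $\alpha^2b_0^2/2$. Then for $|\omega|\le1$,
$$\prod_l|\cos\omega u_l|\le\psi(\omega):=e^{-\omega^2\alpha^2b_0^2/4}.$$
- There are $s\ge b_0^2/2$ entries with $|u_l|>1$. Each has $\int_{-1}^1|\cos\omega u_l|^s\,d\omega\le5/\sqrt s$. Hölder's inequality gives $\mathbb E_\omega\prod_l|\cos\omega u_l|\le8/b_0$.

By (1), every far $u$ therefore satisfies

$$|\mu(\omega u)|\le\psi(\omega)+\zeta_u(\omega),\qquad\zeta_u\ge0,\qquad\mathbb E\zeta_u\le9/b_0.\tag{2}$$

Also $\mathbb E\psi\le\mathbb E\sqrt\psi\le\sqrt{8\pi}/(\alpha b_0)\le\alpha/20$.

Suppose $a_1,\dots,a_p$ are $\alpha$-consistent, with intercepts $c_j$ and pairwise far differences. Cauchy–Schwarz over $z$, followed by (2), gives

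$$\begin{aligned}
0.7\alpha&\le\frac1p\sum_j\mathbb E_zK(y_z-c_j-\langle a_j,z\rangle)\\
&\le\mathbb E_\omega\Big(\frac1p+\frac1{p^2}\sum_{j\ne j'}|\mu(\omega(a_j-a_{j'}))|\Big)^{1/2}
\le\frac1{\sqrt p}+\frac\alpha{20}+\frac3{\sqrt{b_0}}.
\end{aligned}$$

Hence $p\le4/\alpha^2$.

Next, suppose two affine functions fit the same $\alpha$ fraction of the answers. They differ by at most $2$ there, so the difference $u$ of their linear parts satisfies $0.7\alpha\le\mathbb E_\omega|\mu(\omega u)|$. By (2), $u$ is not far.

For every subset containing at least an $\alpha$ fraction of the answers, find a fitting affine function by linear programming, if one exists. Keep a maximal set of their linear parts with pairwise far differences. The last two paragraphs give the size and the radius. ∎

**Lemma A.2.** *If $|c+\langle a,z\rangle|\le1$ on more than half of $\{\pm1\}^k$, then $\|a\|\le8$ and $|c|\le1$.*

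*Proof.* This set contains an antipodal pair and an edge in every direction. Thus $|c|\le1$ and all $|a_l|\le1$. It follows that

$$0.35\le\mathbb E_zK(c+\langle a,z\rangle)\le\int e^{-\omega^2\|a\|^2/2}\,d\omega=\sqrt{2\pi}/\|a\|.\qquad∎$$

**Lemma A.3.** *Let $\mathcal Z=\{\pm1\}^k$ and $0<\delta\le1/2$. One can compute $O_\delta(1)$ vectors such that every $(\frac12+\delta)$-consistent vector is within Euclidean distance $C\tau/\sqrt\delta$ of one of them.*

For $\tau=0$, the list-size bound is due to Amireddy et al. (2024).

*Proof.* We first partition the consistent vectors into $O_\delta(1)$ sets of diameter at most $R=C\tau/\sqrt\delta$.

*Reduction to sparse functions.* Lemma A.1 with $\alpha=1/2$ gives at most 16 centers. Each consistent vector differs from a center by an $(s,C\tau)$-small vector, where $s$ is an absolute constant. Fix a center and subtract its linear function from the answers.

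By Chebyshev's inequality, we can drop the part of norm $C\tau$ if we raise the tolerance to $\tau'=C\tau/\sqrt\delta$ and lower the agreement to $\frac12+\frac\delta2$. Rescale so that $\tau'=1$. Let $\mathcal F$ be the family of affine functions of at most $s$ variables with this tolerance and agreement.

*Few coordinates carry large coefficients.* Let $H$ consist of the coordinates $i$ for which some $f_i\in\mathcal F$ has $i$-th coefficient larger than $2$ in magnitude. Draw an arc from $i$ to each other coordinate of $H$ on which $f_i$ depends. Out-degrees are at most $s$, so there is an independent set $I\subseteq H$ of size $p\ge|H|/(2s+1)$.

Condition on the coordinates outside $I$. The values $f_i(z)$ for $i\in I$ are then independent, and each is uniform on two points more than $4$ apart. For $j\in\mathbb Z$, let $P_j$ be the fraction of these values in $[2j,2j+4]$. Then $\mathbb EP_j\le1/2$ and $\sum_j\operatorname{Var}P_j\le3/p$. Since $[y_z-1,y_z+1]$ lies in one of these intervals,

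$$\tfrac12+\tfrac\delta2\le\mathbb E\max_jP_j\le\tfrac12+\sqrt{3/p}.$$

Thus $|H|=O(\delta^{-2})$.

*Counting the remaining functions.* Drop the coefficients outside $H$, which raises the tolerance to $T=1+2s$. Call a number $u$ *popular* at $\pi\in\{\pm1\}^H$ if

$$\Pr\big[|y_z-u|\le T\ \big|\ z_H=\pi\big]\ge\delta/2.$$

A maximal set of popular numbers more than $2T$ apart has at most $2/\delta$ elements. So the popular numbers at $\pi$ are covered by $2/\delta$ intervals of length $4T$.

Each of our functions takes a popular value at more than half of the patterns $\pi$, since otherwise its agreement is at most $\frac12+\frac\delta4$. For each $\pi$, record an interval containing its value, or record that the value is unpopular. There are $O_\delta(1)$ possible records. Functions with the same record differ by at most $4T$ on more than half of the cube. By Lemma A.2, their linear parts are within $32T$. Undoing the reductions gives the partition.

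Finally, solve the linear programs as in Lemma A.1, now for agreement $\frac12+\delta$. Keep a maximal set of solutions more than $R$ apart. It has $O_\delta(1)$ elements. By Lemma A.2, two solutions for the same subset are within $16\tau$, so every consistent vector is within $R+16\tau$ of this set. ∎

## B Combining the Blocks

**Lemma B.1.** *Fix $b>0$, an integer $D'\ge1$, and $\xi\in(0,1/10]$. Suppose $k\ge C(D'^2/\xi^3+b^2/\xi)$ and $N\ge Ckn/\xi^2$. With probability $1-e^{-n}$, the following hold.*

*(S1) $\big\|\frac1N\sum_tA_t^\top A_t\big\|\le1+\xi$.*

*(S2) For every subspace $V$ of dimension at most $D'$, all but $\xi N$ blocks satisfy $|\langle A_tu,A_tu'\rangle-\langle u,u'\rangle|\le\xi\|u\|\|u'\|$ for all $u,u'\in V$.*

*(S3) For every $u$ with $d(u)\le160b$, all but $\xi N$ blocks satisfy $\|\operatorname{clip}(A_tu)-A_t\operatorname{clip}(u)\|\le b$.*

*Proof.* For unit $u$ and fixed buckets, $\|Au\|^2$ is a sum of squares of Rademacher sums whose variances total $1$. It has mean $1$ and subexponential norm $O(1)$. Bernstein's inequality and a $1/4$-net give (S1).

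For a fixed orthonormal basis $U$ of $V$, each entry of $U^\top A^\top AU-I$ has second moment at most $2/k$, as in Nelson and Nguyễn (2013). Its Frobenius norm therefore exceeds $\xi$ with probability at most $\xi/2$.

For (S3), fix $u$ and let $\bar u=\operatorname{clip}(u)$. Condition on the members of a nonempty bucket $B$. Let $Z$ and $\bar Z$ be its signed sums of $u$ and $\bar u$, and put $P=\sum_{i\ne j\in B}\bar u_i^2\bar u_j^2$. We claim that $\mathbb E(\operatorname{clip}Z-\bar Z)^2\le32P$.

If two entries in $B$ have magnitude at least $1$, then $P\ge\|\bar u_B\|^2\ge2$, and the expectation is at most $2+2\|\bar u_B\|^2\le3P$.

Otherwise, let $i$ index the entry of largest magnitude, and let $Z'$ be the signed sum of the others. The discrepancy is at most $2|Z'|$, and it vanishes if $|\bar u_i|+|Z'|<1$. Its square is thus at most $8\bar u_i^2Z'^2+8Z'^4$. Since $\bar u_i^2\,\mathbb EZ'^2\le P$ and $\mathbb EZ'^4\le3(\mathbb EZ'^2)^2\le3P$, the claim follows.

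Summing over buckets gives

$$\mathbb E\|\operatorname{clip}(Au)-A\bar u\|^2\le32(160b)^4/k.$$

So a block fails the inequality in (S3) with probability at most $\xi/2$.

It remains to make these bounds uniform in $V$ and $u$. Events described by a Boolean formula in $s$ polynomial inequalities of constant degree in $p$ parameters have VC dimension $O(p\log2s)$ (Goldberg and Jerrum, 1995). For (S2), enlarge $V$ to dimension $\min\{D',n\}$. The event is then one quartic inequality in $U$. For (S3), treat $u$ and $\bar u$ as $2n$ free parameters. The event involves $2k$ linear and $3^k$ quadratic inequalities. Both classes have VC dimension $O(kn)$. By the VC uniform convergence theorem, all empirical frequencies are within $\xi/2$ of their expectations with the required probability. ∎

For every $u$, (S2) and (S3) imply that all but $2\xi N$ blocks satisfy

$$d(u)\le17b\ \Rightarrow\ d(A_tu)\le20b,\qquad d(u)>60b\ \Rightarrow\ d(A_tu)>42b.\tag{3}$$

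For the second implication, scale $u$ down until $d(u)=60b$. This can only decrease $d(A_tu)$.

**Lemma B.2.** *Fix $L\ge1$, $\rho\in(0,1]$ and $b>0$. Let $D=\lceil160000L/\rho\rceil$. Assume (S1)–(S3) with $D'\ge1+D+(320b)^2D$ and $\xi\le\rho/(4D^2)$. Given $\lambda_0>0$ and lists $\mathcal L_t\subset\mathbb R^k$ of size at most $L$, one can compute a list $\mathcal L$ of size at most $4L/\rho$ with the following property. If at least $\rho N$ blocks have some $a_t\in\mathcal L_t$ with $d_{\lambda_0}(a_t-A_t\beta)\le b$, then $d_{\lambda_0}(\beta-w)\le80b$ for some $w\in\mathcal L$.*

*Proof.* Call these blocks *good*. Their inequality also holds at every scale $\lambda\ge\lambda_0$. We prove the conclusion at the scales $2^j\lambda_0$ by downward induction on $j$.

Start at a scale where all list entries have norm at most $b\lambda$. Good blocks then have $d_\lambda(A_t\beta)\le2b$. By (3), $d_\lambda(\beta)\le60b$, so $\mathcal L=\{0\}$ works.

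For the inductive step, rescale so that the new scale is $1$.

*Candidates.* For each $w$ in the old list and each $a\in\mathcal L_t$, set $p_{t,a}=\operatorname{clip}(a-A_tw)$. Discard the pairs with $\|p_{t,a}\|>200b$, and form

$$\Sigma=\frac1N\sum_{t,a}A_t^\top p_{t,a}\,p_{t,a}^\top A_t.$$

Let $P$ project onto the span $V$ of its top $D$ eigenvectors. Let $H=\{i:\|P\mathbf e_i\|>1/(320b)\}$, so that $|H|\le(320b)^2D$. Each remaining pair proposes

$$w'=w+\big(A_t^\top(a-A_tw)\big)_H+\big(PA_t^\top p_{t,a}\big)_{H^c}.\tag{4}$$

*The spectrum of $\Sigma$.* Blocks satisfying (S2) for $V$ have $\|A_tP\|^2\le1+\xi$. By (S1), the other blocks contribute at most $D(1+\xi)-D(1-\xi)^2\le3\xi D$ to $\frac1N\sum_t\|A_tP\|_F^2$. Hence $\frac1N\sum_t\|A_tP\|^2\le2$, and $\operatorname{tr}(P\Sigma)\le2L(200b)^2$. Dividing by $D$, we obtain

$$g^\top\Sigma g\le\tfrac12\rho b^2\|g\|^2\quad\text{for all }g\perp V.\tag{5}$$

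*One candidate is accurate.* By induction, some old $w$ has $d(u)\le160b$, where $u=\beta-w$. Put $\bar u=\operatorname{clip}(u)$ and $V^+=V+\operatorname{span}(\bar u)+\mathbb R^H$. Call a good block *useful* if it satisfies (S2) for $V^+$ and (S3) for both $u$ and $u_{H^c}$. At least $\rho N/2$ blocks are useful.

For a useful block, write $p_t=p_{t,a_t}$. Since $\|\operatorname{clip}y-\operatorname{clip}y'\|\le2d(y-y')$, we have $\|p_t-A_t\bar u\|\le3b$. So this pair was not discarded, and

$$|\langle g,A_t^\top p_t-\bar u\rangle|\le4b\|g\|\quad\text{for all }g\in V^+.\tag{6}$$

Take $g=\bar u-P\bar u$, for which $\langle g,\bar u\rangle=\|g\|^2$. Applying (6) to all useful blocks and comparing with (5) gives $(\|g\|-4b)_+^2\le b^2$. Thus $\|g\|\le5b$.

Consider $i\notin H$. Then $|(P\bar u)_i|\le1/2$. If $|u_i|\le1$, then $(u-P\bar u)_i=g_i$. Otherwise $|g_i|\ge1/2$. Therefore

$$d\big((u-P\bar u)_{H^c}\big)\le2\|g\|\le10b.$$

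By (6), $\|PA_t^\top p_t-P\bar u\|\le4b$. The candidate (4) of a useful block thus has $d$-error at most $14b$ outside $H$.

By (S2), the members of $H$ lie in distinct buckets of a useful block. So the map $Qy=(A_t^\top y)_H$ selects distinct entries of $y$, with signs. It commutes with clipping, has norm at most $1$, and satisfies $QA_tu_H=u_H$. The error on $H$ is

$$Q(a_t-A_t\beta)+QA_tu_{H^c}.$$

By goodness, (S3) and (S2), its $d$-value is at most

$$b+b+\|QA_t\bar u_{H^c}\|\le2b+160b\xi\le3b.$$

Altogether, $d(\beta-w')\le17b$.

*Pruning.* Say that block $t$ *supports* $w'$ if $d(a-A_tw')\le21b$ for some $a\in\mathcal L_t$. Keep the candidates supported by at least $\rho N/2$ blocks. By (3), the accurate candidate is kept. Let the new list be a maximal subset of them with pairwise $d$-distances above $60b$. It contains a vector within $77b$ of $\beta$.

Suppose it contained $p=\lfloor4L/\rho\rfloor+1$ vectors. By (3), outside at most $p^2\xi N\le\rho N/4$ blocks, no entry of $\mathcal L_t$ supports two of them. Counting supports in the remaining blocks gives $p\rho N/4\le LN$, a contradiction. ∎

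**Proof of Theorem 3.1.** (a) In at least $\alpha N/2$ blocks, $A_t\beta$ is $(\alpha/2)$-consistent. Lemma A.1 supplies lists for Lemma B.2 with

$$\rho=\alpha/2,\qquad L=16/\alpha^2,\qquad b=3200/\alpha^2,\qquad\lambda_0=\alpha\tau/2.$$

These parameters do not depend on $k$. We can therefore choose $k$ and $N$ by Lemma B.1, and then $\mathcal Z$ by (1). Both $N/n$ and $|\mathcal Z|$ are polynomial in $1/\alpha$. The bound $d_{\lambda_0}(\beta-w)\le80b$ gives the claim.

(b) Write $\alpha=\frac12+2\delta$ and take $\mathcal Z=\{\pm1\}^k$. In at least $\delta N$ blocks, $A_t\beta$ is $(\frac12+\delta)$-consistent. Lemma A.3 gives lists of size $O_\delta(1)$ and radius $R=C\tau/\sqrt\delta$. Apply Lemma B.2 with $\rho=\delta$, $b=1/100$ and $\lambda_0=100R$. Since $80b<1$, we obtain $\|\beta-w\|\le80R$. ∎

In both cases, we are free to decrease $\xi$ before choosing $k$, and to increase $N$.

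## C List Banzhaf Approximation Guarantees

Each query is uniform, and the blocks are independent. For fixed $\theta>0$, Chebyshev's and Hoeffding's inequalities show that, with probability $1-e^{-\theta^2N/2}$,

$$|r(x)|\le\sigma\sqrt{2/\theta}\quad\text{on all but }\theta m\text{ queries}.\tag{7}$$

**Proof of Theorem 3.2(i).** Let $\delta=\frac14-\eta$. Use Theorem 3.1(b) with $\alpha=0.7$ and $\xi\le\delta$. By (7) with $\theta=1/20$, decoding at tolerance $\sqrt{40}\,\sigma$ gives a list containing some $w$ with $\|w-\beta\|\le C\sigma$.

Let $\tau_1=C\sigma/\sqrt\delta$ for a sufficiently large $C$. By sorting residuals, find $w'\in\mathcal L$ and $c'$ such that $c'+\langle w',x\rangle$ is within $\tau_1$ of at least $(\frac34+\frac\delta2)m$ answers.

Such a pair exists. By (7), $c+\langle\beta,x\rangle$ is within $\tau_1/2$ of at least $(\frac34+\frac{3\delta}4)m$ answers. By (S1), the mean of $\langle w-\beta,x\rangle^2$ over the queries is $O(\sigma^2)$. So $|\langle w-\beta,x\rangle|\le\tau_1/2$ on all but $\delta m/4$ queries, and $(c,w)$ passes.

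Any passing function is within $2\tau_1$ of $c+\langle\beta,x\rangle$ on at least $(\frac12+\delta)m$ queries. This includes more than half of the queries in each of at least $2\delta N$ blocks. One of these blocks satisfies (S2) for $w'-\beta$. Lemma A.2 then gives

$$\|w'-\beta\|+|c'-c|\le C\sigma/\sqrt\delta.$$

This proves the claim for $\eta\ge1/10$.

For $\eta<1/10$, run this procedure at corruption level $1/5$ on $m'=\Theta(n/\epsilon)$ queries. Submit $m'$ independent uniform queries $x_j$ at the same time. Each half contains at most $2\eta m'$ wrong answers. Let $y_j$ be the answers in the second half. Let $\bar y_j$ be $y_j-c'-\langle w',x_j\rangle$ truncated to $[-T,T]$, where $T=\sigma/\sqrt\eta$. If $\eta=0$, do not truncate. With $X$ the matrix of rows $x_j$, return

$$\tilde\beta=w'+X^\top\bar y/m'.$$

With probability $0.95$, the following hold.

- The empirical second-moment matrix of $(1,x_j)$ is within $C\sqrt{n/m'}$ of the identity.
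- Every set $B$ of $O(\eta m')$ rows satisfies $\|X_B\|^2\le C(n+\eta m'\log(e/\eta))$.
- The vector $\mathbf r=(r(x_j))_j$ satisfies $\|\mathbf r\|^2\le Cm'\sigma^2$ and $\|X^\top\mathbf r\|^2\le Cnm'\sigma^2$.

The first two are the standard subgaussian matrix bounds, with a union bound over $B$ (Vershynin, 2018, Theorems 4.6.1 and 4.4.5). The third follows from Markov's inequality and $\mathbb E[r(x)x]=0$. None of these events involves $(c',w')$, which the adversary may correlate with $X$.

Put $\ell_j=c-c'+\langle\beta-w',x_j\rangle$, and write $\bar y=\ell+\mathbf r+\zeta$. We have $\|\ell+\mathbf r\|^2\le Cm'\sigma^2$, so only $O(\eta m')$ correct answers are truncated. Thus $\zeta$ has $O(\eta m')$ nonzero entries, and $\|\zeta\|^2\le Cm'\sigma^2$. Applying the three bounds to $\ell$, $\zeta$ and $\mathbf r$ gives

$$\|\tilde\beta-\beta\|^2\le C\sigma^2\big(n/m'+\eta\log(e/\eta)\big).\qquad∎$$

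**Selection with Trusted Evaluations.** Draw $q$ fresh uniform points as the rows of $X$. Use trusted queries to compute $y_j=(v(x_j)-v(-x_j))/2$. For every fixed $w$,

$$\mathbb E\|y-Xw\|^2\le q\big(\|\beta-w\|^2+\sigma^2\big).\tag{8}$$

Suppose some $w^*\in\mathcal L$ has $\|w^*-\beta\|\le\Delta$, and take $q=\lceil C\log(2|\mathcal L|)\rceil$. By Bernstein's inequality, with probability $0.99$ all $w\in\mathcal L$ satisfy $\|X(w-w^*)\|\ge\frac12\sqrt q\,\|w-w^*\|$. The minimizer $\hat w$ of $\|y-Xw\|$ over $\mathcal L$ has $\|X(\hat w-w^*)\|\le2\|y-Xw^*\|$. By (8), with probability $0.98$,

$$\|\hat w-\beta\|\le C(\Delta+\sigma).$$

**Proof of Theorem 3.2(ii).** Let $\delta=\frac12-\eta$. By (7), Theorem 3.1(b) applies with agreement $\frac12+\frac\delta2$ and tolerance $2\sigma/\sqrt\delta$. It gives $O_\eta(1)$ candidates, one of which is within $C\sigma/\delta$ of $\beta$. Apply the selection step. ∎

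**Proof of Theorem 3.2(iii).** By (7), Theorem 3.1(a) applies with agreement $\alpha/2$ and tolerance $2\sigma/\sqrt\alpha$. For some $w\in\mathcal L$, we get $\|\beta-w-u\|\le\Delta=C\sigma\alpha^{-3/2}$, where $u$ has at most $s=O(\alpha^{-4})$ nonzero entries.

We use the following sparse recovery theorem (Candès et al., 2006; Baraniuk et al., 2008). If $X$ has $q\ge Cs\log n$ independent uniform sign rows, then the following holds with probability $0.99$. Whenever $u$ is $s$-sparse and $\|y'-Xu\|\le\sqrt q\,\nu$, a vector of least $\ell_1$ norm satisfying the same constraint is within $C\nu$ of $u$.

Obtain $y$ from trusted queries as above. For each $w\in\mathcal L$, solve this program with $y'=y-Xw$ and $\nu=10(\Delta+\sigma)$. Add the solution to $w$ if the program is feasible. By (8) applied to $w+u$, with probability $0.98$ one repaired candidate is within $C\Delta$ of $\beta$. Selection on fresh points then gives error $O(\Delta)$, with total probability at least $0.95$.

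Repeat the trusted stage $O(\log(2/\alpha))$ times, and output the estimate with the smallest median distance to all the estimates. If a majority are accurate, this loses at most a factor of three in error. For large $n$, the total failure probability is at most $\alpha/10$. ∎

## D Proof of the Lower Bounds

In each part we describe an answering rule. The adversary follows it until its budget is exhausted, and is truthful afterwards. The real run coincides with the described run whenever the latter has at most $\eta m$ wrong answers.

**(a)** For $a\in\{\pm1\}^2$, let

$$v_a(x)=-\Lambda(a_1a_2+a_2x_1+a_1x_2).$$

This affine function equals $\Lambda x_1x_2$ unless $(x_1,x_2)=a$. Put $E=\lfloor\eta m\rfloor\ge m/4$. Call $v_a$ *alive* if it disagrees with at most $E$ answers so far.

While at least three functions are alive, answer $\Lambda x_1x_2$. When two are alive, answer according to the one with more disagreements. Cap each disagreement count at $E+1$. Each answer raises the sum of the capped counts by at most one. Eliminating a third function would require this sum to reach $4E+3>m$.

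So two functions always survive. For large $\Lambda$, the output is far from the Banzhaf vector of at least one of them. The four failure probabilities therefore sum to at least $1$.

For the remaining parts, let $a$ be uniform in $\{\pm1\}^n$ and set $Z=\langle a,x\rangle/\sqrt n$. By symmetry, any function $v=g(Z)$ has $\beta=\kappa a/\sqrt n$, where $\kappa=\mathbb E[Zg(Z)]$. Suppose $\kappa>0$. A vector within $\kappa/2$ of $\beta$ has the sign of $a$ in at least $3n/4$ coordinates. Hence

$$\Pr_a\big[\|w-\beta\|\le\kappa/2\big]\le e^{-n/8}\quad\text{for every fixed }w.\tag{9}$$

**(b)** If $v$ takes values $\pm\Lambda$, answer every untrusted query with $\Lambda$ times an independent random sign. Each answer is wrong with conditional probability $1/2$. The budget is therefore exceeded with probability at most $e^{-2(\eta-1/2)^2m}\le0.1$. After fixing these signs and the estimator's randomness, there are at most $2^h$ possible outputs.

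For the first claim, take $v=\Lambda x_i$ with $i$ uniform and $\Lambda$ large. Each output is accurate for at most one $i$. The failure probability is at least $1-2^h/n-0.1\ge0.4$.

For the second claim, take $v=\sigma\operatorname{sign}(Z)$ with $\operatorname{sign}(0)=1$. Then $\kappa\ge\sigma/2$. By (9), the error in $\beta$ exceeds $\sigma/4$ with probability at least $0.9-2^{n/10}e^{-n/8}$.

**(c)** By the central limit theorem, we can choose $\theta=\Omega(\sqrt{\log(e/p)})$ with $p'=\Pr[Z>\theta]\in[p/40,p/20]$. Let

$$v_a=\frac{\sigma}{\sqrt{p'}}\,\mathbf 1[Z>\theta].$$

Then $\mathbb Er^2\le\sigma^2$ and $\|\beta\|\ge\sigma\theta\sqrt{p'}$.

Answer all untrusted queries with $0$, and compare with the run on $v=0$. In that run, some trusted query has $Z>\theta$ with probability at most $1/20$. By Markov's inequality, more than $\eta m$ untrusted queries have $Z>\theta$ with probability at most $1/20$. So for some $a$, the runs on $v_a$ and on $0$ coincide with probability at least $0.9$. For one of these two functions, the error in $\beta$ is at least $\sigma\theta\sqrt{p'}/2$ with probability at least $0.45$.

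**(d)** Choose $\theta\le6\alpha$ with $\Pr[|Z|\le\theta]\in[3\alpha,4\alpha]$, again by the central limit theorem. Let

$$v_a=\Lambda Z\,\mathbf 1[|Z|>\theta],\qquad\Lambda=\frac{\sigma}{12\,\alpha^{3/2}}.$$

Comparing with the linear function $\Lambda Z$ gives $\mathbb Er^2\le4\alpha\theta^2\Lambda^2\le\sigma^2$. Also $\kappa\ge\Lambda/2$.

Answer all untrusted queries with $0$. These queries are independent of $a$, so the expected fraction of correct answers is at least $3\alpha$. This fraction is therefore at least $\alpha$ with probability at least $2\alpha$.

Each trusted answer takes at most $n+1$ values. By (9), the described run ends within $\kappa/2$ of $\beta$ with probability at most $(n+1)^he^{-n/8}\le\alpha$. Thus, for some $a$, the real run has error at least $\Lambda/4$ in $\beta$ with probability at least $\alpha$. ∎
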